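# Generalized Orthogonal Matching Pursuit with Spectral Outliers: Stable Signal Recovery and the Sharp Order of the Iteration Count

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recovery guarantees for generalized orthogonal matching pursuit (gOMP) usually assume the restricted isometry property (RIP). We show that the upper RIP bound may fail by any amount in $d$ directions. Fix $\delta\in(0,1)$, and suppose that the Gram matrix of any $s$ columns of $\mathbf\Phi$ has no eigenvalue below $1-\delta$ and at most $d$ eigenvalues above $1+\delta$. Then gOMP with $N\le K$ indices per iteration recovers every $K$-sparse $\mathbf x$ from $\mathbf y=\mathbf{\Phi x}+\mathbf v$, with error at most $2\|\mathbf v\|_2/\sqrt{1-\delta}$, in**
$$f=O\left(K+\frac{d\ln(ed)}{\ln\big(e+Nd\ln(ed)/K\big)}\right)$$
**iterations, provided that $s\ge K+Nf$. Neither bound depends on the size of the outlying eigenvalues. We construct matrices that attain this order for all $K$, $N\le K$ and $d$. For $N=1$ and $d=K$, the worst case is $(1+o(1))K\ln K/\ln\ln K$ iterations. For fixed $N$ and $d\ln(ed)\le K$, $O(K\log(en/K))$ Gaussian measurements remain sufficient after any matrix with columns in a fixed $d$-dimensional subspace is added to the measurement matrix.**

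***Index Terms*—Compressive sensing, generalized orthogonal matching pursuit (gOMP), stable recovery, restricted isometry property (RIP), low-rank perturbation**

## I. Introduction

Orthogonal matching pursuit (OMP) [1] estimates a $K$-sparse vector $\mathbf x\in\mathbb R^n$ from
$$\mathbf y=\mathbf{\Phi x}+\mathbf v,\tag{1}$$
where $\mathbf\Phi\in\mathbb R^{m\times n}$ is known and $\mathbf v$ is noise. It alternates between selecting one column and solving a least squares problem. Generalized OMP (gOMP) [2], [3] selects $N$ columns at a time, as in Table I. Throughout, $1\le N\le K\le n$, and ties may be broken arbitrarily.

**TABLE I. The gOMP algorithm with $f$ iterations**

| Step | Operation |
|---|---|
| Start | $T^0=\emptyset$, $\mathbf x^0=\mathbf 0$, $\mathbf r^0=\mathbf y$. Repeat the steps below for $k=1,\dots,f$. |
| Select | $\Lambda^k$ indexes the $N$ entries of $\mathbf\Phi'\mathbf r^{k-1}$ largest in magnitude. |
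| Merge | $T^k=T^{k-1}\cup\Lambda^k$. |
| Fit | $\mathbf x^k$ minimizes $\lVert\mathbf y-\mathbf{\Phi u}\rVert_2$ over $\mathbf u$ supported on $T^k$. |
| Update | $\mathbf r^k=\mathbf y-\mathbf{\Phi x}^k$. |

The usual hypothesis is the restricted isometry property (RIP). The constant $\delta_s$ is the least $\delta$ such that
$$(1-\delta)\|\mathbf u\|_2^2\le\|\mathbf{\Phi u}\|_2^2\le(1+\delta)\|\mathbf u\|_2^2\tag{2}$$
for all $s$-sparse $\mathbf u$. Zhang [4] proved stable recovery by OMP in $30K$ iterations under $\delta_{31K}<1/3$. Wang and Shim [5] reduced the noiseless count to $\lceil2.8K\rceil$ under a small absolute RIP constant.

For gOMP, Wang, Kwon and Shim [6] stated exact recovery in $\lceil6K/N\rceil$ iterations under $\delta_{7K+N-1}\le0.0231$, and stable recovery in $\lceil10K/N\rceil$ iterations under $\delta_{11K+N-1}<0.0627$. For large $N$, these counts cannot hold for all signals (see Section V-A). The journal version [7] gives stable recovery in
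$$\max\{K,\lfloor8K/N\rfloor\}\ \text{ iterations under }\ \delta_{\max\{9,N+1\}K}\le1/8.\tag{3}$$
Xu [8] obtained related bounds, including smaller counts for slowly decaying signals. The sharp RIP condition for selecting a correct index in every iteration is given in [9], [10].

A single strong direction in the measurement space invalidates all of these hypotheses. For example, append the row $(\lambda,\dots,\lambda)$ to the identity matrix. No information is lost, but $\delta_2\ge\lambda^2/(1+\lambda^2)$ however the matrix is rescaled. Entries with nonzero means, a few sensors with very high gain, and strong latent factors have the same effect. Existing treatments of such matrices precondition the data or change the algorithm [11]–[13].

We show that gOMP needs no such change. Call an eigenvalue of $\mathbf\Phi_S'\mathbf\Phi_S$ an *outlier* if it exceeds $1+\delta$. Suppose that the lower bound in (2) holds and that each set $S$ of at most $s$ columns has at most $d$ outliers. Write $\ell=\ln(ed)$, with $d\ell=0$ when $d=0$. There are two main results.

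1) For fixed $\delta<1$, gOMP achieves $\|\mathbf r^f\|_2\le\|\mathbf v\|_2$ and $\|\mathbf x^f-\mathbf x\|_2\le2\|\mathbf v\|_2/\sqrt{1-\delta}$ with
$$f=O\left(K+\frac{d\ell}{\ln(e+Nd\ell/K)}\right),\tag{4}$$
provided that $s\ge K+Nf$. The term $K$ can be replaced by $K/N+\ln\varrho$, where $\varrho$ is the ratio of $\|\mathbf x\|_2$ to the smallest nonzero magnitude in $\mathbf x$.

2) For every fixed $\delta\in(0,1)$, the order in (4) is attained. Hence, for fixed $N$, the worst-case count is $O(K)$ if and only if $d\ell=O(K)$.

The proofs in [4]–[7] bound the progress of each iteration from below. With unbounded outliers this is impossible, because one iteration can make arbitrarily little progress. We instead estimate the determinant of a triangular matrix that records the whole run. Determinant and volume comparisons were used by DeVore, Petrova and Wojtaszczyk [14] for reduced bases, and by Li and Siegel [15] for convergence rates of greedy algorithms. Our splitting of a determinant into $d$ large factors and a remainder follows [14]. The new step is to apply it to normalized *correlations*, which the selection rule bounds by one whatever the size of the outliers.

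Section II states the auxiliary results and Section III the main theorems. Sections IV and V prove the upper and lower bounds, and Section VI concludes.

We write $T$ for the support of $\mathbf x$ and $\Gamma^k=T\setminus T^k$. A prime denotes transposition, and a subscript $S$ restricts to the entries or columns in $S$. For a subspace $V$, $\mathbf P_V$ is the orthogonal projection onto $V$ and $\mathbf P_V^\perp=\mathbf I-\mathbf P_V$. The all-ones vector is $\mathbf 1$, and $a_+=\max\{a,0\}$.

## II. Preliminaries

The upper bound holds under a hypothesis slightly weaker than the one in the introduction.

*Definition 2.1:* Let $0<\alpha\le\beta$ and $\kappa=\beta/\alpha$. The matrix $\mathbf\Phi$ satisfies the *RIP of order $s$ with $d$ outliers* and bounds $\alpha,\beta$ if the following holds. For every $S$ with $|S|\le s$, there is a subspace $V\subseteq\mathbb R^m$ of dimension at most $d$ such that
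$$\|\mathbf{\Phi u}\|_2^2\ge\alpha\|\mathbf u\|_2^2\quad\text{for all }\mathbf u\text{ supported on }S,\tag{5}$$
$$\|\mathbf P_V^\perp\mathbf{\Phi u}\|_2^2\le\beta\|\mathbf u\|_2^2\quad\text{for all }N\text{-sparse }\mathbf u\text{ supported on }S.\tag{6}$$

If $\mathbf\Phi_S'\mathbf\Phi_S$ has at most $d$ eigenvalues above $\beta$, then (6) holds with $V$ spanned by the corresponding left singular vectors of $\mathbf\Phi_S$. The definition also holds, with bounds $1-\delta$ and $1+\delta$, if $\mathbf P_V^\perp\mathbf\Phi$ satisfies (2) for a single $V$ of dimension at most $d$.

For $A>0$, let $\mathcal M(A,d)$ be the largest integer $M\ge d$ such that
$$(M-d)\ln\frac{M-d}{A}\le d\ln\frac{4eM^2}{d}.\tag{7}$$
A term with prefactor zero is read as zero. The number $\mathcal M(A,d)$ is finite and nondecreasing in $A$, and $\mathcal M(A,0)=\lfloor A\rfloor$.

*Lemma 2.2:* For $A\ge1$,
$$\mathcal M(A,d)\le10\left(A+\frac{d\ell}{\ln(e+d\ell/A)}\right).$$

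*Proof:* See Appendix A. ∎

Let $g_k=\|(\mathbf\Phi'\mathbf r^k)_{\Lambda^{k+1}}\|_2$. We say that iteration $k+1$ *fails* if $\Lambda^{k+1}\cap\Gamma^k=\emptyset$. For $\mathbf x\ne\mathbf 0$, put $x_{\min}=\min_{i\in T}|x_i|$ and
$$\omega_1(t)=\sum_{i\in T}\left(\frac{2t|x_i|}{\sqrt N}-\alpha x_i^2\right)_+,\qquad
\omega_2(t)=\max_{x_{\min}\le\xi\le\|\mathbf x\|_2}(2t\xi-\alpha\xi^2)_+ .$$
Both functions are nondecreasing and vanish at zero. The next lemma is a coordinatewise form of the standard strong convexity estimate, as used in [4].

*Lemma 2.3:* If (5) holds for $S=T\cup T^k$, then
$$\|\mathbf r^k\|_2^2-\|\mathbf v\|_2^2\le\omega_1(g_k)+\omega_2(g_k).$$
If iteration $k+1$ fails, the term $\omega_2(g_k)$ can be omitted.

*Proof:* See Appendix B. ∎

The main tool bounds the length of any subsequence of iterations by a weighted sum of the energy that it removes.

*Proposition 2.4:* Let $0\le k_1<\dots<k_M<k_{M+1}$, with $M\ge1$ and $g_{k_a}>0$ for $a\le M$. Suppose that (6) holds for $S=T^{k_{M+1}}$ and some $V$ of dimension at most $d$. Set
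$$t_a=\min_{b\le a}g_{k_b},\qquad
\Sigma=\sum_{a=1}^M\frac{\|\mathbf r^{k_a}\|_2^2-\|\mathbf r^{k_{a+1}}\|_2^2}{t_a^2}.\tag{8}$$
Then $M\le\mathcal M(\beta\Sigma,d)$.

*Proof:* See Appendix C. ∎

## III. Recovery of Sparse Signals in the Presence of Outliers

The first theorem gives two iteration counts. One is uniform over all $K$-sparse signals, and the other depends on their dynamic range.

*Theorem 3.1 (Stable recovery with outliers):* Let $\mathbf x\ne\mathbf 0$ be $K$-sparse, let $\varrho\ge\|\mathbf x\|_2/x_{\min}$, and let $\mathbf y$ be given by (1). Let $f$ be either of
$$f_1=K+\mathcal M\left(\frac{4\kappa K}{N},\,d\right),\qquad
f_2=1+\mathcal M\left(\kappa\Big(\frac{4K}{N}+4+2\ln\varrho\Big),\,d\right).$$
Suppose that $\mathbf\Phi$ satisfies the RIP of order $K+Nf$ with $d$ outliers and bounds $\alpha,\beta$, where $\kappa=\beta/\alpha$. Then
$$\|\mathbf r^f\|_2\le\|\mathbf v\|_2\qquad\text{and}\qquad\|\mathbf x^f-\mathbf x\|_2\le\frac{2\|\mathbf v\|_2}{\sqrt\alpha}.\tag{9}$$
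In particular, $\mathbf x^f=\mathbf x$ when $\mathbf v=\mathbf 0$.

For $f=f_1$ the conclusion also holds when $\mathbf x=\mathbf 0$, since then $\mathbf r^0=\mathbf v$.

*Corollary 3.2:* There are absolute constants $C,c>0$ with the following property. Fix a $d$-dimensional subspace $V\subseteq\mathbb R^m$, and let $\mathbf G\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,1/m)$ entries. Let $f$ be $f_1$ or $f_2$ with $\kappa=3/2$, and suppose that
$$m\ge C(K+Nf)\ln(en/K).$$
Then, with probability at least $1-2e^{-cm}$, gOMP with $\mathbf\Phi=\mathbf G+\mathbf E$ satisfies $\|\mathbf x^f-\mathbf x\|_2\le4\|\mathbf v\|_2$. This holds simultaneously for all $\mathbf E$ with columns in $V$, all $\mathbf v$, and all $K$-sparse $\mathbf x$ (subject to $\|\mathbf x\|_2\le\varrho x_{\min}$ if $f=f_2$).

*Proof:* We have $\mathbf P_V^\perp\mathbf\Phi=\mathbf P_V^\perp\mathbf G$. In an orthonormal basis of $V^\perp$, this is a Gaussian matrix with $m-d$ rows. Since $f\ge d$, we have $m-d\ge m/2$ if $C\ge2$. By [16], the matrix $\sqrt{m/(m-d)}\,\mathbf P_V^\perp\mathbf G$ has $\delta_{K+Nf}\le1/5$ with the stated probability. Apply Theorem 3.1 with $\alpha=\frac45(1-d/m)\ge\frac25$ and $\beta=\frac32\alpha$. ∎

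For a signal that is not sparse, one usually treats the tail as noise. Here the outliers could amplify the tail without bound. This can be avoided by first replacing the tail with a sparse vector that has the same image in $V$. Let $\sigma_K(\mathbf x)$ be the $\ell_1$ distance from $\mathbf x$ to the $K$-sparse vectors.

*Corollary 3.3:* Let $0\le\delta<1$ and $\kappa=(1+\delta)/(1-\delta)$. Put $K_1=3K+d+1$ and $f=K_1+\mathcal M(4\kappa K_1/N,d)$. Suppose that $\mathbf P_V^\perp\mathbf\Phi$ has $\delta_{K_1+Nf}\le\delta$ for some $V$ of dimension at most $d$. Then, for every $\mathbf x\in\mathbb R^n$,
$$\|\mathbf x^f-\mathbf x\|_2\le\frac{2\|\mathbf v\|_2}{\sqrt{1-\delta}}+\sqrt2\,(1+2\sqrt\kappa)\frac{\sigma_K(\mathbf x)}{\sqrt K}.$$

*Proof:* Let $\eta=\sigma_K(\mathbf x)/K$, and obtain $\mathbf z$ from $\mathbf x$ by setting its $2K$ largest magnitudes to zero. Then $\|\mathbf z\|_\infty\le\eta$ and $\|\mathbf z\|_1\le K\eta$. Consider the vectors $\mathbf u$ that vanish outside the support of $\mathbf z$ and satisfy
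$$0\le\operatorname{sgn}(z_i)u_i\le\eta,\qquad\sum_i\operatorname{sgn}(z_i)u_i=\|\mathbf z\|_1,\qquad\mathbf P_V\mathbf{\Phi u}=\mathbf P_V\mathbf{\Phi z}.$$
They form a polytope containing $\mathbf z$. A vertex $\mathbf u$ has at most $d+1$ entries with $0<|u_i|<\eta$, and at most $K$ other nonzero entries. Hence $\tilde{\mathbf x}=\mathbf x-\mathbf z+\mathbf u$ is $K_1$-sparse.

The vector $\mathbf x-\tilde{\mathbf x}=\mathbf z-\mathbf u$ has $\ell_\infty$ norm at most $\eta$ and $\ell_1$ norm at most $2K\eta$. The extreme points of the set defined by these two bounds are $2K$-sparse and have $\ell_2$ norm at most $\eta\sqrt{2K}$ (compare [17]). Since $\mathbf P_V\mathbf\Phi(\mathbf z-\mathbf u)=\mathbf 0$, convexity gives
$$\|\mathbf x-\tilde{\mathbf x}\|_2\le\eta\sqrt{2K},\qquad\|\mathbf\Phi(\mathbf x-\tilde{\mathbf x})\|_2\le\eta\sqrt{2K(1+\delta)}.$$
Apply Theorem 3.1 to $\tilde{\mathbf x}$ with noise $\mathbf v+\mathbf\Phi(\mathbf x-\tilde{\mathbf x})$. ∎

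The next theorem shows that the logarithms in (4) are necessary.

*Theorem 3.4 (Sharpness):* Fix $\delta\in(0,1)$. Consider all matrices $\mathbf\Phi$, of any size, such that $\mathbf\Phi'\mathbf\Phi$ has no eigenvalue below $1-\delta$ and at most $d$ eigenvalues above $1+\delta$. Let $F(K,N,d)$ be the largest number of iterations that gOMP needs to recover a $K$-sparse signal from noiseless measurements by such a matrix. There are $c_\delta,C_\delta>0$ such that, for all $1\le N\le K$ and $d\ge0$,
$$c_\delta\left(K+\frac{d\ell}{\ln(e+Nd\ell/K)}\right)\le F(K,N,d)\le C_\delta\left(K+\frac{d\ell}{\ln(e+Nd\ell/K)}\right).\tag{10}$$
Moreover, as $K\to\infty$,
$$F(K,1,K)=(1+o(1))\frac{K\ln K}{\ln\ln K}.\tag{11}$$

*Remark 1 (Comparison):* For $d=0$, Theorem 3.1 gives $K+\lfloor4\kappa K/N\rfloor$ iterations for any RIP constant below one. At $\delta=1/8$ and for large $K$, this is smaller than the count in (3) when $N\le2$, and larger by a bounded factor when $N\ge3$. The main improvement concerns $d\ge1$. The general bounds in [4]–[6] grow at least linearly with the largest squared column norm divided by $\alpha$, so one outlier can make them arbitrarily large.

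*Remark 2 (Measurement size):* If $d\ell\le K$, Corollary 3.2 gives $O(K)$ iterations from $O(NK\log(en/K))$ measurements. If $d\ell\le K/N$ and $\ln\varrho\le K/N$, it gives $O(K/N)$ iterations from $O(K\log(en/K))$ measurements, which are the orders sought in [6].

*Remark 3 (Examples):* Corollary 3.2 covers arbitrary column means, with $V$ spanned by $\mathbf 1$. It covers $d$ prescribed rows overwritten by an adversary who sees $\mathbf G$. It also covers centered Gaussian rows with covariance $(\mathbf I+\mathbf{YY}')/m$ for any $\mathbf Y\in\mathbb R^{n\times d}$. In that case, write $\mathbf\Phi=\mathbf G+\mathbf G_1\mathbf Y'$ and condition on the independent Gaussian matrix $\mathbf G_1$. The algorithm is never given $V$.

*Remark 4 (Small eigenvalues):* Arbitrary exceptions cannot be allowed in (5). Two equal columns create only one zero eigenvalue, and they already make recovery impossible.

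## IV. Proof of Theorem 3.1

### A. Outline of Proof

The second inequality in (9) follows from the first. Indeed, $|T\cup T^f|\le K+Nf$, so
$$\sqrt\alpha\,\|\mathbf x-\mathbf x^f\|_2\le\|\mathbf\Phi(\mathbf x-\mathbf x^f)\|_2=\|\mathbf r^f-\mathbf v\|_2\le2\|\mathbf v\|_2.$$

To prove the first, suppose that $\|\mathbf r^f\|_2>\|\mathbf v\|_2$. Residual norms are nonincreasing, so Lemma 2.3 gives $g_k>0$ for every $k<f$. Take any $0\le k_1<\dots<k_M<k_{M+1}=f$. Let $\omega\ge0$ be a nondecreasing function with
$$\|\mathbf r^{k_a}\|_2^2-\|\mathbf v\|_2^2\le\omega(g_{k_a}),\qquad a=1,\dots,M.$$
We show that the sum in (8) satisfies
$$\Sigma\le\int_0^\infty\frac{2\omega(t)}{t^3}\,dt.\tag{12}$$
A suitable choice of subsequence will then contradict Proposition 2.4.

### B. Proof of (12)

Since $t_a^{-2}=\int_{t_a}^\infty2t^{-3}\,dt$,
$$\Sigma=\int_0^\infty\frac2{t^3}\sum_{a:\,t_a\le t}\big(\|\mathbf r^{k_a}\|_2^2-\|\mathbf r^{k_{a+1}}\|_2^2\big)\,dt.$$
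Fix $t$ for which the inner sum is nonempty, and let $b$ be the first index with $g_{k_b}\le t$. The sum runs over $a=b,\dots,M$, and it telescopes to
$$\|\mathbf r^{k_b}\|_2^2-\|\mathbf r^f\|_2^2\le\|\mathbf r^{k_b}\|_2^2-\|\mathbf v\|_2^2\le\omega(g_{k_b})\le\omega(t).$$
This proves (12).

### C. Proof of (9)

For $a,b>0$, we have $\int_0^\infty2(2at-b)_+t^{-3}\,dt=4a^2/b$. Hence
$$\int_0^\infty\frac{2\omega_1(t)}{t^3}\,dt\le\frac{4K}{\alpha N}.\tag{13}$$
The maximum defining $\omega_2(t)$ is attained at $\xi=x_{\min}$ for $t\le\alpha x_{\min}$, at $\xi=t/\alpha$ for $\alpha x_{\min}\le t\le\alpha\|\mathbf x\|_2$, and at $\xi=\|\mathbf x\|_2$ for larger $t$. Integrating over these three ranges gives
$$\int_0^\infty\frac{2\omega_2(t)}{t^3}\,dt=\frac1\alpha\left(1+2\ln\frac{\|\mathbf x\|_2}{x_{\min}}+3\right)\le\frac{4+2\ln\varrho}{\alpha}.\tag{14}$$

Let $f=f_1$. If $T\subseteq T^f$, least squares would give $\|\mathbf r^f\|_2\le\|\mathbf v\|_2$. Thus at most $K-1$ of the first $f$ iterations add a new support index. The number $M$ of failed iterations therefore satisfies
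$$M\ge f-K+1=\mathcal M(4\kappa K/N,d)+1.$$
Let these iterations be $k_1+1,\dots,k_M+1$. Lemma 2.3 allows $\omega=\omega_1$, so (12) and (13) give $\beta\Sigma\le4\kappa K/N$. This contradicts Proposition 2.4.

Let $f=f_2$. Take $M=f$, $k_a=a-1$ and $\omega=\omega_1+\omega_2$. By (12)–(14),
$$\beta\Sigma\le\kappa(4K/N+4+2\ln\varrho).$$
Proposition 2.4 then gives $f\le f_2-1$, again a contradiction. ∎

## V. Proof of Theorem 3.4

We use two constructions. The first forces $K$ iterations without outliers. The second uses the same few directions repeatedly, at increasing strengths, to force a long run of failures.

### A. Proof that $F(K,N,d)\ge K$

For $N=1$, take $\mathbf\Phi=\mathbf I$. For $N\ge2$, put $\eta=\delta/\sqrt{N-1}$, and let $\mathbf\Phi'\mathbf\Phi$ be block diagonal with $K$ blocks
$$\begin{pmatrix}1&\eta\mathbf 1'\\ \eta\mathbf 1&\mathbf I_{N-1}\end{pmatrix}.$$
All eigenvalues lie in $[1-\delta,1+\delta]$. Let $\mathbf x$ equal $(\eta/2)^i$ at the first position of block $i$, and zero elsewhere.

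Suppose that exactly blocks $1,\dots,i-1$ have been selected. Every correlation in block $i$ is then at least $\eta(\eta/2)^i$, while all others are at most $(\eta/2)^{i+1}$. So iteration $i$ selects exactly block $i$, and recovery takes $K$ iterations. Since $\delta$ is arbitrary, the choice $N=K\ge11$ rules out both counts quoted from [6].

### B. A Long Run of Failures

*Lemma 5.1:* Let $L,q,w$ be positive integers and $M=Lqw$. Let $\tau\ge\max\{1,81NM/(\delta^2K)\}$. Suppose that $L=1$ or
$$36L^2\tau^{L-1}\ln(2Lq)<q.\tag{15}$$
Then $F(K,N,d)\ge M$ whenever $d\ge q(w-1+L)$.

*Proof:* Order $M$ indices as $L$ consecutive levels. Each level consists of $q$ consecutive groups of $w$ indices. Write $\mathbf\Pi_w=\mathbf I_w-\mathbf{11}'/w$.

*Step 1: incoherent bases.* Let $\mu^2=4\ln(2Lq)/q$. There are orthogonal $q\times q$ matrices $\mathbf O_1,\dots,\mathbf O_L$ such that all entries of $\mathbf O_a\mathbf O_b'$, $a\ne b$, have magnitude at most $\mu$. To see this, choose them independently from Haar measure. Each entry is distributed as a coordinate of a uniform unit vector, so its magnitude exceeds $\mu$ with probability at most $2e^{-q\mu^2/2}$ [18]. A union bound over at most $L^2q^2/2$ entries gives failure probability at most $1/4$.

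*Step 2: a triangular matrix.* Define $\mathbf b\in\mathbb R^L$ by $b_a=\sqrt{\tau^a-\tau^{a-1}}$. The leading principal minors of $\mathbf I+\mathbf{bb}'$ are $\tau,\tau^2,\dots,\tau^L$. Hence
$$\mathbf I+\mathbf{bb}'=\tau\mathbf{CC}'$$
with $\mathbf C$ unit lower triangular. The diagonal entries on the left are at most $\tau^L$, so $|C_{ab}|\le\tau^{(L-1)/2}$.

Let $\mathbf W$ be the $M\times M$ lower triangular matrix with identity diagonal blocks and
$$\mathbf W_{ab}=C_{ab}\,(\mathbf O_a\mathbf O_b')\otimes\mathbf\Pi_w,\qquad a>b.$$
Conjugating by the block diagonal matrix with blocks $\mathbf O_a\otimes\mathbf I_w$ shows that $\tau\mathbf{WW}'-\mathbf I$ is orthogonally similar to
$$\mathbf{bb}'\otimes\mathbf I_q\otimes\mathbf\Pi_w+(\tau-1)\,\mathbf I_L\otimes\mathbf I_q\otimes(\mathbf I_w-\mathbf\Pi_w).$$
It is therefore positive semidefinite, with rank at most $q(w-1)+Lq\le d$.

*Step 3: the selection order.* Let $\boldsymbol\gamma\in\mathbb R^M$ equal $3-a/L$ on level $a$. Let $\boldsymbol\gamma^{(k)}$ be $\boldsymbol\gamma$ with its first $k$ entries set to zero. Suppose that $k+1$ lies in level $a$. Then $(\mathbf W\boldsymbol\gamma^{(k)})_j$ vanishes for $j\le k$, and it equals $\gamma_j$ for $j>k$ in level $a$.

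The vector $\boldsymbol\gamma^{(k)}$ is constant on all groups except possibly one. The matrix $\mathbf\Pi_w$ annihilates the constant groups, and it maps the exceptional group to a vector with entries of magnitude at most $3$. Thus, for $j$ in a later level, (15) gives
$$|(\mathbf W\boldsymbol\gamma^{(k)})_j|\le\gamma_j+3\mu\tau^{(L-1)/2}<\gamma_j+1/L\le\gamma_{k+1}.$$
Now perturb $\boldsymbol\gamma$ within $[2,3]^M$ so that it is strictly decreasing. A small enough perturbation preserves these finitely many strict inequalities. For every $0\le k<M$, we obtain
$$(\mathbf W\boldsymbol\gamma^{(k)})_{k+1}=\gamma_{k+1}\ge2,\qquad|(\mathbf W\boldsymbol\gamma^{(k)})_j|<\gamma_{k+1}\quad(j\ne k+1).\tag{16}$$

*Step 4: the measurement matrix.* Work in $\mathbb R^M\oplus\mathbb R^{MN}\oplus\mathbb R^K$, and let $\mathbf e_i$ denote standard basis vectors. For $j\le M$ and $c\le N$, take the decoy column
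$$\boldsymbol\phi_{j,c}=\sqrt{\tau/N}\,\mathbf W'\mathbf e_j\ \oplus\ (\mathbf e_j\otimes\mathbf\Pi_N\mathbf e_c)\ \oplus\ \mathbf 0.$$
For $i\le K$, take the support column
$$\boldsymbol\phi_i=K^{-1}\sqrt{N/\tau}\,\boldsymbol\gamma\ \oplus\ \mathbf 0\ \oplus\ \mathbf e_i .$$

Obtain $\mathbf\Phi_0$ from $\mathbf\Phi$ by setting the first component of each support column to zero. The decoys have Gram matrix $\mathbf I+(\tau\mathbf{WW}'-\mathbf I)\otimes\mathbf{11}'/N$. By Step 2, all singular values of $\mathbf\Phi_0$ are at least one, and at most $d$ of them exceed one. In operator norm,
$$\|\mathbf\Phi-\mathbf\Phi_0\|^2=\frac{N\|\boldsymbol\gamma\|_2^2}{\tau K}\le\frac{9NM}{\tau K}\le\frac{\delta^2}{9}.$$
So all eigenvalues of $\mathbf\Phi'\mathbf\Phi$ are at least $(1-\delta/3)^2\ge1-\delta$, and at most $d$ exceed $(1+\delta/3)^2\le1+\delta$.

*Step 5: the run.* Let $\mathbf x$ equal one on the support columns and zero on the decoys. Suppose that the first $k<M$ iterations have selected exactly the decoys with $j\le k$. Their span contains
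$$\sum_c\boldsymbol\phi_{j,c}=\sqrt{\tau N}\,\mathbf W'\mathbf e_j\oplus\mathbf 0\oplus\mathbf 0,\qquad j\le k.$$
By triangularity, it contains the first $k$ coordinate vectors of $\mathbb R^M$. Consequently,
$$\mathbf r^k=\sqrt{N/\tau}\,\boldsymbol\gamma^{(k)}\oplus\mathbf 0\oplus\mathbf 1,$$
since this vector differs from $\mathbf y$ by an element of the span and is orthogonal to the span. The correlations are
$$\langle\boldsymbol\phi_{j,c},\mathbf r^k\rangle=(\mathbf W\boldsymbol\gamma^{(k)})_j,\qquad0<\langle\boldsymbol\phi_i,\mathbf r^k\rangle\le1+\delta^2/9<2.$$
By (16), the next iteration selects exactly the $N$ decoys with $j=k+1$. By induction, the first $M$ iterations all fail. ∎

### C. Proof of (10) and (11)

We use the elementary inequality
$$\ln(e+cy)\le(1+\ln c)\ln(e+y),\qquad c\ge1,\ y\ge0.\tag{17}$$

*Upper bounds.* By eigenvalue interlacing, the matrices in Theorem 3.4 satisfy Definition 2.1 for every order, with $\kappa=(1+\delta)/(1-\delta)$. Theorem 3.1, Lemma 2.2 and (17) give the upper bound in (10).

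For $N=1$ and $d=K$, let $M=\mathcal M(4\kappa K,K)$ and $\lambda=(M-K)/K$. Lemma 2.2 gives $M=O(K\ln K)$, so (7) yields
$$\lambda\ln\frac{\lambda}{4\kappa}\le(1+o(1))\ln K.$$
Hence $\lambda\le(1+o(1))\ln K/\ln\ln K$, which gives the upper bound in (11).

*Lower bounds.* By Section V-A, we may assume $d\ge1$. Lemma 5.1 with $L=w=1$ and $q=d$ gives $F\ge d$. For a stronger bound, fix $\epsilon\in(0,1)$ and put
$$\tau=e+\frac{81Nd\ell}{\delta^2K},\qquad L=\left\lfloor\frac{(1-\epsilon)\ln d}{\ln\tau}\right\rfloor.$$
If $L\ge2$, take $w=L^2$ and $q=\lfloor d/(L^2+L)\rfloor$. Then $L\le\ell$, $q(w-1+L)\le d$ and $M=L^3q\le d\ell$, so $\tau$ is large enough for Lemma 5.1.

The left side of (15) is at most $36\ell^2d^{1-\epsilon}\ln(2d)$, while $q\ge d/(2\ell^2)-1$. Thus (15) holds for $d\ge d_0$, where $d_0$ depends only on $\epsilon$. In that case,
$$F(K,N,d)\ge L^3q\ge Ld\left(\frac{L}{L+1}-\frac{\ell^2}{d}\right).\tag{18}$$

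Take $\epsilon=1/2$, and enlarge $d_0$ so that $\ell^2/d\le1/6$ for $d\ge d_0$. If $d\ge d_0$ and $L\ge2$, then (18) gives $F\ge c\,d\ell/\ln\tau$ for an absolute $c>0$. Otherwise $\ell/\ln\tau$ is bounded by an absolute constant, and $F\ge d$ gives the same estimate. Together with (17) and $F\ge K$, this proves the lower bound in (10).

Finally, let $N=1$ and $d=K\to\infty$. Then $\ln\tau\sim\ln\ln K$ and $L\to\infty$, so (18) gives
$$F(K,1,K)\ge(1-\epsilon-o(1))\frac{K\ln K}{\ln\ln K}.$$
Letting $\epsilon\to0$ proves (11). ∎

## VI. Conclusion

Stable recovery by gOMP survives arbitrarily large violations of the upper RIP bound in $d$ directions, as long as the lower bound holds at the required order. The error bound is unaffected by the outliers. For a fixed isometry constant, the worst-case number of iterations has the order given in (10). For fixed $N$, the algorithm therefore tolerates on the order of $K/\log K$ outliers within $O(K)$ iterations, and in the worst case it tolerates no more.

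## Appendix A: Proof of Lemma 2.2

The case $d=0$ is immediate. For $d\ge1$, put $y=d\ell/A$ and $\Theta=A+d\ell/\ln(e+y)$. Since $A\ge1$ and $\ell\le d$, we have $\ln(e+y)\le\ln(e+d^2)\le2\ell$. Thus $d\le2\Theta$.

Suppose that $p=M-d\ge8\Theta$. Then $p\ge4d$, $p/A\ge8$, and
$$\frac pA\ge\frac{8(1+y)}{\ln(e+y)}\ge\sqrt{e+y}.$$
Since $M\le2p$, the right side of (7) is at most $d\ell+2d\ln(4p/d)$. The two terms satisfy
$$d\ell\le\Theta\ln(e+y)\le\frac p4\ln\frac pA,\qquad2d\ln\frac{4p}{d}\le\frac p2\ln16\le\frac{2p}{3}\ln\frac pA.$$
The second estimate uses that $\ln(4u)/u$ decreases for $u\ge4$. The sum is less than $p\ln(p/A)$, so (7) fails. Hence $\mathcal M(A,d)<d+8\Theta\le10\Theta$. ∎

## Appendix B: Proof of Lemma 2.3

Put $\mathbf h=\mathbf\Phi'\mathbf r^k$ and $\mathbf u=\mathbf x-\mathbf x^k$, so that $\mathbf v=\mathbf r^k-\mathbf{\Phi u}$. The vector $\mathbf h$ vanishes on $T^k$, and $\mathbf u$ agrees with $\mathbf x$ outside $T^k$. By (5),
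$$\|\mathbf r^k\|_2^2-\|\mathbf v\|_2^2=2\langle\mathbf h,\mathbf u\rangle-\|\mathbf{\Phi u}\|_2^2\le\sum_{i\in\Gamma^k}\big(2|h_i||x_i|-\alpha x_i^2\big).$$
For $i\notin\Lambda^{k+1}$, the selection rule gives $|h_i|\le g_k/\sqrt N$. These indices contribute at most $\omega_1(g_k)$.

The remaining set $J=\Gamma^k\cap\Lambda^{k+1}$ is empty if the iteration fails. Otherwise, by the Cauchy–Schwarz inequality, it contributes at most $2g_k\|\mathbf x_J\|_2-\alpha\|\mathbf x_J\|_2^2\le\omega_2(g_k)$. ∎

## Appendix C: Proof of Proposition 2.4

Let $s_j(\mathbf X)$ be the $j$-th largest singular value of $\mathbf X$, and let $\pi_p(\mathbf X)=s_1(\mathbf X)\cdots s_p(\mathbf X)$. We use three standard facts:
$$\pi_p(\mathbf{XY})\le\pi_p(\mathbf X)\pi_p(\mathbf Y),\tag{19}$$
$$s_{j+d}(\mathbf X+\mathbf Y)\le s_j(\mathbf Y)\quad\text{if }\operatorname{rank}\mathbf X\le d,\tag{20}$$
$$\pi_p(\mathbf X)^2\le(\|\mathbf X\|_F^2/p)^p.\tag{21}$$
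The first two are the inequalities of Horn and Weyl [19, Ch. 3]. The third is the arithmetic–geometric mean inequality.

We may assume that $p=M-d\ge1$. Factors with exponent $d$ equal one when $d=0$.

*The correlation matrix.* For $a\le M$, let $\mathbf w_a$ equal $\mathbf\Phi'\mathbf r^{k_a}/g_{k_a}$ on $\Lambda^{k_a+1}$ and zero elsewhere. It is an $N$-sparse unit vector supported on $T^{k_{a+1}}$. Define the $M\times M$ matrix
$$H_{ab}=\frac{\langle\mathbf{\Phi w}_a,\mathbf r^{k_b}\rangle}{g_{k_b}}.$$
Least squares gives $H_{ab}=0$ for $a<b$, and $H_{aa}=1$ by construction. Also $|H_{ab}|\le1$, because $g_{k_b}$ is the largest $\ell_2$ norm of any $N$ entries of $\mathbf\Phi'\mathbf r^{k_b}$. Therefore
$$\det\mathbf H=1,\qquad\pi_d(\mathbf H)^2\le(M^2/d)^d.\tag{22}$$

Let $\mathbf B$ have columns $\mathbf{\Phi w}_a$, and let $\mathbf R$ have columns $(\mathbf r^{k_b}-\mathbf r^{k_{M+1}})/g_{k_b}$. Since $\mathbf B'\mathbf r^{k_{M+1}}=\mathbf 0$,
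$$\mathbf H=\mathbf B'\mathbf P_V\mathbf R+\mathbf B'\mathbf P_V^\perp\mathbf R.$$
The first term has rank at most $d$. By (19), (20) and (22),
$$1\le(M^2/d)^d\,\pi_p(\mathbf P_V^\perp\mathbf B)^2\,\pi_p(\mathbf R)^2.\tag{23}$$

*The selected columns.* By (6), each column of $\mathbf P_V^\perp\mathbf B$ has squared norm at most $\beta$. Hence (21) gives
$$\pi_p(\mathbf P_V^\perp\mathbf B)^2\le(\beta M/p)^p\le e^d\beta^p.\tag{24}$$

*The residuals.* The increments $\mathbf r^{k_a}-\mathbf r^{k_{a+1}}$ are mutually orthogonal, because the selected spans are nested. They are nonzero because $g_{k_a}>0$. Their norms $z_a$ satisfy $z_a^2=\|\mathbf r^{k_a}\|_2^2-\|\mathbf r^{k_{a+1}}\|_2^2$. Let $\mathbf Q$ have the normalized increments as columns. Then
$$\mathbf R=\mathbf{QZUD},\qquad\mathbf Z=\operatorname{diag}(z_a/t_a),\qquad\mathbf D=\operatorname{diag}(t_a/g_{k_a}),$$
where $U_{ab}=t_a/t_b$ for $a\ge b$, and $U_{ab}=0$ otherwise.

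Both $\mathbf Q$ and $\mathbf D$ have norm at most one, and $\|\mathbf Z\|_F^2=\Sigma$. The inverse of $\mathbf U$ is bidiagonal, with ones on the diagonal and entries $-t_{a+1}/t_a\in[-1,0)$ below it. So $\|\mathbf U^{-1}\|\le2$, and every singular value of $\mathbf U$ is at least $1/2$. Since $\det\mathbf U=1$, it follows that $\pi_p(\mathbf U)\le2^d$. By (19) and (21),
$$\pi_p(\mathbf R)^2\le4^d(\Sigma/p)^p.\tag{25}$$

Combining (23)–(25) gives
$$\left(\frac{M-d}{\beta\Sigma}\right)^{M-d}\le\left(\frac{4eM^2}{d}\right)^d.$$
This is (7) with $A=\beta\Sigma$, so $M\le\mathcal M(\beta\Sigma,d)$. ∎
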